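# Joint Communication and Computation: Sum Capacity and Optimal Transceiver of the Semi-Federated Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-federated learning (SemiFL), devices use one multiple access channel to upload data samples and to aggregate gradients at a multi-antenna base station (BS). We ask how small the aggregation error can be at a given total data rate when arbitrary codes are allowed. For independent Gaussian gradients and one channel use per gradient entry, we answer this question exactly on every real channel. The answer is the usual transceiver design problem with the rank-one constraint on the aggregation beamformer removed. On complex channels, the same formula is exact for at most two antennas or at most eight devices, and is within 3 dB in general. The converse combines a split of the receiver noise, the matrix entropy power inequality, and a minimax identity for a non-convex power allocation problem. As a consequence, in a large isotropic network with $N_r$ receive antennas, one gradient sum displaces at least about $N_r$ times its rate–distortion function in data, at any bandwidth. We also treat correlated gradients at high power, and show that aggregation with a single beam can lose an unbounded amount of rate.

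**Index Terms**—Semi-federated learning, over-the-air computation, joint source–channel coding, entropy power inequality, transceiver design.

## I. Introduction

In the SemiFL framework of Zheng *et al.* [1], every device sends a local gradient and some data samples in each round. The BS needs the samples individually, but only the sum of the gradients. The joint communication and computation (JCC) transceiver of [1] superposes uncoded gradients on the data signals. The BS decodes and cancels the data, and then applies one beamformer for over-the-air computation (AirComp). The powers and beamformers are optimized, while the architecture is fixed. This leaves a basic question: *for a given rate of uploaded data, what is the smallest aggregation error of any code?*

The uncoded gradients arrive from all directions and interfere with the data in every receive dimension, although the BS wants only one stream from them. One might hope to avoid this cost by lattice coding or alignment. Hence a second question: *how many streams of data does one gradient sum displace?*

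Earlier work falls into three groups. The first designs particular transceivers for concurrent data and computation, either linear [1]–[3] or nonlinear [4].

The second gives information-theoretic limits. Superposition is optimal for one device on a scalar channel [5]. Uncoded transmission is optimal for a Gaussian sum on a symmetric scalar channel without data [6]. Frey *et al.* [7] derive inner and outer bounds for a scalar channel shared by digital and analog transmitters. With several antennas, the cut-set bound charges the sum its rate–distortion function only once. We know of no published converse that determines the multi-antenna trade-off.

The third group supplies our coding tool. Orthogonal designs [8], [9] have been used to realize downlink beamformers of higher rank [10], [11], and the two-antenna design has been applied to AirComp [12].

There are two difficulties. An arbitrary encoder has no separate "gradient power", so the converse must construct one from entropies. Moreover, this quantity depends on the auxiliary channel used in the converse, and the set of powers allowed by a rate constraint is not convex. The usual minimax theorem therefore does not apply directly.

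### A. Contributions and Organization

- We determine the optimal trade-off between the data sum rate and the mean square error (MSE) of aggregation, for all real channels, powers, and gradient variances. For complex channels we determine the MSE within a factor smaller than 2, and exactly if $N_r\le2$ or there are at most eight devices (Theorem 1).
- We show that the number of streams displaced by the sum is at least the stable rank of the normalized channel matrix. In the exact cases, and with enough power and bandwidth, it is at most the rank (Corollary 1).
- We extend the formula to gradients with a common component, for linearly independent channels at high power (Theorem 2).
- We prove that the rate loss of single-beam aggregation is unbounded, even with two antennas (Theorem 3).

Section II gives the model. Section III derives the converse and formulates the design problem. Section IV constructs the transceiver and proves its optimality. Section V compares it with single-beam aggregation, and Section VI concludes.

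*Notations*: The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with $\kappa=1/2$ or $\kappa=1$, respectively. Gaussian vectors are centered, and circularly symmetric if complex. A standard Gaussian vector has independent entries of variance one. Logarithms are natural, $h(\cdot)$ is differential entropy, and $x_+=\max\{x,0\}$. For matrices, $\|\cdot\|$ is the spectral norm. Vector inequalities are entrywise.

## II. System Model

### A. SemiFL Uplink

Consider one round with $K$ single-antenna devices and an $N_r$-antenna BS. Device $k$ holds a gradient $\mathbf g_k\in\mathbb F^n$ and a message $M_k$ representing its uploaded samples. The round has $N=\lceil\ell n\rceil$ slots, where $\ell>0$ is the bandwidth ratio. If device $k$ sends $\mathbf x_k\in\mathbb F^N$, the BS receives

$$\mathbf Y=\sum_{k=1}^K\mathbf h_k\mathbf x_k^{\rm T}+\mathbf Z,\qquad \mathbb E\|\mathbf x_k\|^2\le NP_k. \tag{1}$$

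Here $\mathbf Z$ is standard Gaussian. The nonzero vectors $\mathbf h_k\in\mathbb F^{N_r}$ are fixed and known to everyone. Let $\rho$ be the rank of $\mathbf H=[\mathbf h_1,\ldots,\mathbf h_K]$.

The symbols in [1] are real. If each device keeps one phase for its whole signal, stacking real and imaginary parts gives (1) with $\mathbb F=\mathbb R$. Packing two real gradient entries into each complex slot gives $\mathbb F=\mathbb C$. Both cases have $\ell=1$.

**Assumption 1** (Independent sources). The entries of $\mathbf g_k$ are independent Gaussians of variance $v_k>0$. Each $M_k$ is uniform on a finite set $\mathcal M_k$. All gradients and messages are mutually independent.

The MSE expression in [1, Sec. II-B] likewise treats the normalized gradients as uncorrelated, with $v_k$ equal to the squared aggregation weight. Gaussianity is our additional assumption. Section IV-C allows correlation. Write $V=\sum_kv_k$.

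### B. JCC Codes

A code consists of arbitrary encoders $(M_k,\mathbf g_k)\mapsto\mathbf x_k$ and a decoder that estimates $M=(M_1,\ldots,M_K)$ and $\sum_k\mathbf g_k$ from $\mathbf Y$. A pair $(R,D)$ is *achievable* if there are codes whose message error probability vanishes as $n\to\infty$, with

$$\liminf\frac1n\sum_k\log|\mathcal M_k|\ge R,\qquad \limsup\frac1n\mathbb E\Big\|\hat{\mathbf g}-\sum_k\mathbf g_k\Big\|^2\le D.$$

Let $D^*(R)$ be the infimum of the achievable $D$ at rate $R$. For $\mathbf q\ge0$, define

$$C(\mathbf q)=\kappa\log\det\Big(\mathbf I+\sum_kq_k\mathbf h_k\mathbf h_k^{\rm H}\Big). \tag{2}$$

Without gradients, the sum capacity is $C(\mathbf P)$ per slot. The *price of aggregation* is the data rate lost per gradient entry:

$$\Pi(D)=\ell C(\mathbf P)-\sup\{R:(R,D)\text{ is achievable}\}.$$

## III. Converse Analysis and Problem Formulation

### A. Converse Analysis

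We need the matrix entropy power inequality of Zamir and Feder [13], whose complex version appears in [14]. For completeness, we prove the block form that we use by the standard Fisher information argument.

**Lemma 1.** Let $\mathbf a_j\in\mathbb F^{N_r}$ satisfy $\sum_j\mathbf a_j\mathbf a_j^{\rm H}=\mathbf I$. Let $\mathbf u_j\in\mathbb F^N$ be independent and square integrable, each the sum of a nondegenerate white Gaussian vector and an independent vector. Then

$$h\Big(\sum_j\mathbf a_j\mathbf u_j^{\rm T}\Big)\ge\sum_j\|\mathbf a_j\|^2h(\mathbf u_j).$$

*Proof:* See Appendix A. ∎

Next, we attribute a part of the receiver noise, of variance $s_k$, to the input of device $k$. The admissible splits form the bounded convex set

$$\mathcal S=\Big\{\mathbf s\in(0,\infty)^K:\sum_ks_k\mathbf h_k\mathbf h_k^{\rm H}\preceq\mathbf I\Big\}.$$

Each split makes (1) a degraded version of $K$ separate links. An accurate sum requires large entropies on these links. Lemma 1 shows that these entropies persist at the BS and displace data.

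**Lemma 2.** Under Assumption 1, let $(R,D)$ be achievable. For every $\mathbf s\in\mathcal S$ there is a vector $0\le\mathbf q\le\mathbf P$ such that

$$R\le\ell\big[C(\mathbf P)-C(\mathbf q)\big],\qquad D\ge\sum_kv_k\Big(\frac{s_k}{s_k+q_k}\Big)^{\ell}. \tag{3}$$

*Proof:* See Appendix B. ∎

### B. Problem Formulation

Let $\ell=1$. Suppose device $k$ spends power $q_k$ on its uncoded gradient, with the best phase, and the BS uses a beamformer $\mathbf b$ as in [1]. The aggregation error is ${\rm MSE}(\mathbf q,\mathbf b\mathbf b^{\rm H})$, where

$${\rm MSE}(\mathbf q,\mathbf B)=\sum_k\Big(\sqrt{v_k}-\sqrt{q_k\mathbf h_k^{\rm H}\mathbf B\mathbf h_k}\Big)^2+{\rm tr}\,\mathbf B. \tag{4}$$

For a rate budget $c\ge0$, let $\mathcal Q(c)=\{0\le\mathbf q\le\mathbf P:C(\mathbf q)\le c\}$. Allowing $\mathbf B$ to have any rank gives the problem

$$\mathcal D(c)=\min_{\mathbf q\in\mathcal Q(c),\ \mathbf B\succeq0}{\rm MSE}(\mathbf q,\mathbf B). \tag{5}$$

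The minimum exists, since we may require ${\rm tr}\,\mathbf B\le V$.

The vector $\mathbf q$ in Lemma 2 depends on $\mathbf s$, whereas a transceiver must choose a single $\mathbf q$. The next lemma shows that this makes no difference, although $\mathcal Q(c)$ need not be convex.

**Lemma 3.** Let $\psi(\mathbf q,\mathbf s)=\sum_kv_ks_k/(s_k+q_k)$. Then

$$\mathcal D(c)=\sup_{\mathbf s\in\mathcal S}\ \min_{\mathbf q\in\mathcal Q(c)}\psi(\mathbf q,\mathbf s). \tag{6}$$

The inner problem is convex in the variables $t_k=\log(1+q_k/s_k)$, and its value is concave in $\mathbf s$.

*Proof:* See Appendix C. ∎

Thus two nested convex programs give the global optimal value of (5).

## IV. Transceiver Optimization

### A. Realizing a Beamformer of Higher Rank

We use real-linear isometries $A_1,\ldots,A_m$ of $\mathbb F^L$ for which

$$T(\mathbf e)\mathbf x=\sum_{a=1}^mA_a(e_a\mathbf x)\quad\text{satisfies}\quad\|T(\mathbf e)\mathbf x\|=\|\mathbf e\|\,\|\mathbf x\| \tag{7}$$

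for all $\mathbf e\in\mathbb F^m$ and $\mathbf x\in\mathbb F^L$. Two classical constructions suffice [8], [9].

*1) Real case, any $m$:* Take $L=2^m$ and

$$A_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf I_2^{\otimes(m-a)}.$$

These matrices are symmetric, square to $\mathbf I$, and anticommute. Hence $T(\mathbf e)^2=\|\mathbf e\|^2\mathbf I$.

*2) Complex case, $m=2$:* Take $L=2$, $A_1=\mathbf I$, and $A_2(x_1,x_2)=(-\bar x_2,\bar x_1)$. Then $T(\mathbf e)=e_1\mathbf I+\bar e_2A_2$, and (7) follows from $\mathbf x^{\rm H}A_2(\mathbf x)=0$. For $\mathbf e\ne0$, the inverse is $(\bar e_1\mathbf I-\bar e_2A_2)/\|\mathbf e\|^2$.

In both cases, the family $\{T(\mathbf e)\}$ is closed under $\mathbb F$-linear combinations and under inversion of its nonzero members.

Write $\mathbf B=\sum_{a=1}^m\mathbf b_a\mathbf b_a^{\rm H}$ with orthogonal, possibly zero, vectors $\mathbf b_a$. Put $\mathbf e_k=(\mathbf b_a^{\rm H}\mathbf h_k)_{a\le m}$ and $O_k=T(\mathbf e_k/\|\mathbf e_k\|)^{-1}$. If $\mathbf e_k=0$, use any unit vector in its place. The transceiver works as follows.

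1. In each block of $L$ slots, device $k$ sends $\sqrt{q_k/v_k}\,O_k\mathbf g_k$ for the corresponding $L$ gradient entries. It superposes a data codeword of power $P_k-q_k$.
2. The BS jointly decodes the data and subtracts it, leaving $\mathbf Y'$.
3. In each block, the BS outputs $\hat{\mathbf g}=\sum_aA_a\big((\mathbf b_a^{\rm H}\mathbf Y')^{\rm T}\big)$.

A complex $\mathbf B$ of rank above two is handled by time sharing among matrices of rank at most two. To state the resulting loss, put $m_0=\min\{\rho,\lfloor\sqrt K\rfloor\}$ and

$$\gamma=\begin{cases}1,&\mathbb F=\mathbb R\ \text{ or }\ m_0\le2,\\2-2/m_0,&\text{otherwise}.\end{cases}$$

**Lemma 4.** Under Assumption 1 with $\ell=1$, the pair $\big(C(\mathbf P)-C(\mathbf q),\ \gamma\,{\rm MSE}(\mathbf q,\mathbf B)\big)$ is achievable for all $0\le\mathbf q\le\mathbf P$ and $\mathbf B\succeq0$.

*Proof:* See Appendix D. ∎

### B. Optimality and the Price of Aggregation

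**Theorem 1** (Optimal trade-off). Under Assumption 1 with $\ell=1$, every $0\le R\le C(\mathbf P)$ satisfies

$$\mathcal D\big(C(\mathbf P)-R\big)\le D^*(R)\le\gamma\,\mathcal D\big(C(\mathbf P)-R\big). \tag{8}$$

In particular, the bounds coincide for every real channel, and for every complex channel with $N_r\le2$ or $K\le8$.

*Proof:* Let $(R,D)$ be achievable and put $c=C(\mathbf P)-R$. By Lemma 2, $D\ge\min_{\mathbf q\in\mathcal Q(c)}\psi(\mathbf q,\mathbf s)$ for every $\mathbf s\in\mathcal S$. Lemma 3 then gives $D\ge\mathcal D(c)$. For the upper bound, apply Lemma 4 to a minimizer of (5). ∎

**Remark 1.** When $\gamma=1$, uncoded gradients with superposed data are optimal among all codes, provided that the gradients are rotated and several beams are combined. Quantization, lattice codes, and dirty paper codes cannot improve the trade-off. For a complex channel with the dimensions simulated in [1], namely $K=10$ and $N_r=16$, the gap in (8) is at most a factor $4/3$.

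To answer the second question, define

$$\rho_0=\frac{V}{\big\|\sum_kv_k\mathbf h_k\mathbf h_k^{\rm H}/\|\mathbf h_k\|^2\big\|}\in[1,\rho].$$

This is the stable rank of the matrix with columns $\sqrt{v_k}\,\mathbf h_k/\|\mathbf h_k\|$.

**Corollary 1** (Price of one sum). Let Assumption 1 hold and let $0<D<V$.

1. For every $\ell>0$, $\ \Pi(D)\ge\rho_0\,\kappa\log(V/D)$.
2. If $\ell\ge1$ and $P_k\|\mathbf h_k\|^2\ge\gamma V/D-1$ for all $k$, then $\Pi(D)\le\rho\,\kappa\log(\gamma V/D)$.
3. If $\ell\ge1$, $\gamma=1$, $\rho_0=\rho$, and $P_k\|\mathbf h_k\|^2\ge\rho v_k(1/D-1/V)$ for all $k$, then $\Pi(D)=\rho\,\kappa\log(V/D)$.

*Proof:* See Appendix E. ∎

**Remark 2** (Large networks). The rate–distortion function of the sum is $\kappa\log(V/D)$, which is the price charged by the cut-set bound. Suppose that the $v_k$ are equal and the channel directions are independent and uniform, as in uncorrelated Rayleigh fading. By the law of large numbers, $\rho_0\to N_r$ almost surely as $K\to\infty$. Every code then pays for the sum once per receive antenna. With 16 antennas and $D/V=10^{-2}$, the limiting price is at least 106 bits per complex gradient entry, against a cut-set value of about 6.6 bits.

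### C. Correlated Gradients

Local gradients are often noisy copies of a common gradient. Replace the gradient model in Assumption 1 by

$$\mathbf g_k=\mathbf g_0+\mathbf w_k. \tag{9}$$

Here $\mathbf g_0$ is standard Gaussian, $\mathbf w_k$ is white Gaussian with entry variance $1/v_k$, and these vectors and the messages are independent. The number $v_k$ now denotes a precision, which is proportional to the local batch size.

The BS must estimate $\mathbf g_0$ with MSE $\Delta$ per entry. This is equivalent to estimating the weighted sum $\sum_kv_k\mathbf g_k$, because $\mathbb E[\mathbf g_0|\mathbf g_1,\ldots,\mathbf g_K]=\sum_kv_k\mathbf g_k/(1+V)$.

For $D>0$, let $\Pi_\infty(D)$ be the minimum of $C(\mathbf q)$ over $\mathbf q\ge0$ and $\mathbf B\succeq0$ with ${\rm MSE}(\mathbf q,\mathbf B)\le D$.

**Theorem 2** (Correlated gradients). Consider (9) with $\ell=1$, $\gamma=1$, $\rho=K$, and $P_k=P$ for all $k$. Fix $1/(1+V)<\Delta<1$. As $P\to\infty$, the supremum of the achievable sum rates is

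$$C(\mathbf P)-\kappa\log\frac1\Delta-\Pi_\infty\Big(1+V-\frac1\Delta\Big)+O(1/P).$$

*Proof:* See Appendix F. ∎

The common gradient is thus paid for only once. The remaining price is that of an independent-gradient problem.

## V. Comparison With Single-Beam Aggregation

A *single-beam transceiver* sends $a_k\mathbf g_k$ plus any data codeword, where $a_k\in\mathbb F$ is fixed during the round. The BS cancels the data and applies one beamformer. This is the aggregation structure of [1], with an arbitrary data decoder.

**Theorem 3** (Loss of a single beam). Let Assumption 1 hold with $\ell=1$ and $v_k=1$. For either field, there are two-antenna channels with $K\to\infty$ such that $\Pi(D)=2\kappa\log(K/D)$ whenever $0<D\le1/4$ and all $P_k\ge2/D$. Every single-beam transceiver with MSE at most $D$ falls short of the optimal sum rate by at least

$$\tfrac12\log K-O(1)\quad(\mathbb F=\mathbb R),\qquad\quad\log\log K-O(1)\quad(\mathbb F=\mathbb C).$$

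The implied constants are absolute.

*Proof:* See Appendix G. ∎

## VI. Conclusion

We characterized the trade-off between data rate and aggregation error on the SemiFL uplink. The design problem without its rank constraint is the information-theoretic limit on real channels, and superposition with an orthogonal design attains it. In a large isotropic network, the gradient sum consumes rate in every receive dimension under any code.

Some cases remain unresolved here. On complex channels with $\rho\ge3$ and $K\ge9$, our bounds differ by the factor $\gamma<2$. For $\ell\ne1$, we have matching bounds only in the setting of Corollary 1, part 3. We have not determined the region of individual rates, or the trade-off for correlated gradients outside the regime of Theorem 2.

## Appendix A: Proof of Lemma 1

Regard all vectors as real. The map $A:(\mathbf u_j)_j\mapsto\sum_j\mathbf a_j\mathbf u_j^{\rm T}$ satisfies $AA^{\rm T}=\mathbf I$. Add independent Gaussian noise of variance $t$ to each real coordinate of each $\mathbf u_j$, obtaining $\mathbf u_j(t)$. Then $\mathbf y(t)=A\mathbf u(t)$ is $\mathbf y(0)$ plus white noise of variance $t$.

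Let $\boldsymbol\xi_j$ be the score of $\mathbf u_j(t)$. Integration by parts shows that the score of $\mathbf y(t)$ is $\mathbb E[A\boldsymbol\xi|\mathbf y(t)]$. The $\boldsymbol\xi_j$ are independent and centered, so the Fisher informations satisfy

$$J(\mathbf y(t))\le\mathbb E\|A\boldsymbol\xi\|^2=\sum_j\|\mathbf a_j\|^2J(\mathbf u_j(t)).$$

By de Bruijn's identity, $f(t)=h(\mathbf y(t))-\sum_j\|\mathbf a_j\|^2h(\mathbf u_j(t))$ is nonincreasing.

As $t\to\infty$, each entropy equals that of the added noise plus $o(1)$, by the Gaussian maximum entropy bound. The noise entropies cancel because $\sum_j\|\mathbf a_j\|^2=N_r$. Hence $f(t)\to0$, and $f(0)\ge0$. ∎

## Appendix B: Proof of Lemma 2

Fix a code and $\mathbf s\in\mathcal S$. Choose vectors $\mathbf f_j$ with

$$\sum_j\mathbf f_j\mathbf f_j^{\rm H}=\mathbf I-\sum_ks_k\mathbf h_k\mathbf h_k^{\rm H}.$$

Using independent standard Gaussian vectors $\mathbf z_k,\mathbf z_j'\in\mathbb F^N$, we can realize the channel as

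$$\mathbf r_k=\mathbf x_k+\sqrt{s_k}\,\mathbf z_k,\qquad\mathbf Y=\sum_k\mathbf h_k\mathbf r_k^{\rm T}+\sum_j\mathbf f_j(\mathbf z_j')^{\rm T}. \tag{10}$$

Let $h_0$ be the entropy of a standard Gaussian vector in $\mathbb F^N$. Define $q_k$ by

$$h(\mathbf r_k|M)=h_0+\kappa N\log(s_k+q_k). \tag{11}$$

The noise in $\mathbf r_k$ gives $q_k\ge0$, and the power constraint gives $q_k\le P_k$.

*Distortion.* We have $I(\mathbf g_k;\mathbf r_k,M)=\kappa N\log(1+q_k/s_k)$. The Gaussian rate–distortion bound yields

$$\frac1n\mathbb E\big\|\mathbf g_k-\mathbb E[\mathbf g_k|\mathbf r_k,M]\big\|^2\ge v_k\Big(\frac{s_k}{s_k+q_k}\Big)^{N/n}. \tag{12}$$

Given $M$, the pairs $(\mathbf g_k,\mathbf r_k)$ are independent. The minimum MSE of $\sum_k\mathbf g_k$ given $(M,\mathbf r_1,\ldots,\mathbf r_K)$ is therefore the sum of the left sides of (12). By (10), no estimate based on $\mathbf Y$ does better.

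*Rate.* Put

$$\boldsymbol\Sigma=\mathbf I+\sum_kq_k\mathbf h_k\mathbf h_k^{\rm H}=\sum_k(s_k+q_k)\mathbf h_k\mathbf h_k^{\rm H}+\sum_j\mathbf f_j\mathbf f_j^{\rm H}.$$

Conditionally on $M$, apply Lemma 1 to the vectors $\mathbf r_k/\sqrt{s_k+q_k}$ and $\mathbf z_j'$. Their coefficients are $\sqrt{s_k+q_k}\,\boldsymbol\Sigma^{-1/2}\mathbf h_k$ and $\boldsymbol\Sigma^{-1/2}\mathbf f_j$, respectively.

After averaging over $M$, each of these random vectors has conditional entropy $h_0$, by (11). The squared norms of the coefficients sum to $N_r$. Hence $h(\boldsymbol\Sigma^{-1/2}\mathbf Y|M)\ge N_rh_0$, that is,

$$h(\mathbf Y|M)\ge N_rh_0+NC(\mathbf q). \tag{13}$$

The inputs are independent across devices. The maximum entropy bound and the concavity of $\log\det$ give $h(\mathbf Y)\le N_rh_0+NC(\mathbf P)$. If $p_e$ is the message error probability, Fano's inequality gives

$$(1-p_e)\sum_k\log|\mathcal M_k|\le N\big[C(\mathbf P)-C(\mathbf q)\big]+\log2.$$

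Letting $n\to\infty$ along a subsequence on which $\mathbf q$ converges proves (3). ∎

## Appendix C: Proof of Lemma 3

*Step 1: Eliminating $\mathbf B$.* For $q,x\ge0$ and $v>0$, direct maximization gives

$$\sup_{s>0}\Big\{\frac{vs}{s+q}-sx\Big\}=(\sqrt v-\sqrt{qx})_+^2.$$

The function $\psi(\mathbf q,\cdot)$ is concave and bounded. The matrix constraint defining $\mathcal S$ is strictly feasible. Lagrange duality with multiplier $\mathbf B$ therefore gives

$$\sup_{\mathbf s\in\mathcal S}\psi(\mathbf q,\mathbf s)=\min_{\mathbf B\succeq0}\Big\{{\rm tr}\,\mathbf B+\sum_k\Big(\sqrt{v_k}-\sqrt{q_k\mathbf h_k^{\rm H}\mathbf B\mathbf h_k}\Big)_+^2\Big\}.$$

If one of the differences is negative, decreasing $q_k$ makes it zero and keeps $\mathbf q$ in $\mathcal Q(c)$. Thus

$$\mathcal D(c)=\min_{\mathbf q\in\mathcal Q(c)}\ \sup_{\mathbf s\in\mathcal S}\psi(\mathbf q,\mathbf s). \tag{14}$$

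*Step 2: Uniqueness of the inner minimizer.* Fix $\mathbf s\in\mathcal S$. With $\mathbf f_j$ as in Appendix B and $t_k=\log(1+q_k/s_k)$,

$$C(\mathbf q)=\kappa\log\det\Big(\sum_j\mathbf f_j\mathbf f_j^{\rm H}+\sum_ke^{t_k}s_k\mathbf h_k\mathbf h_k^{\rm H}\Big). \tag{15}$$

By the Cauchy–Binet formula, this determinant is a polynomial in the $e^{t_k}$ with nonnegative coefficients. Its logarithm is convex in $\mathbf t$. So $\mathcal Q(c)$ becomes a compact convex set in these variables.

The objective $\psi=\sum_kv_ke^{-t_k}$ is strictly convex, and hence has a unique minimizer $\mathbf q(\mathbf s)$. Since $\mathcal Q(c)$ is compact and $\psi$ is jointly continuous, uniqueness implies that $\mathbf q(\mathbf s)$ is continuous. The value $\phi(\mathbf s)=\psi(\mathbf q(\mathbf s),\mathbf s)$ is concave, being a minimum of concave functions.

*Step 3: Exchanging the optimizations.* For small $\eta>0$, let $\mathbf s_\eta$ maximize $\phi$ on the compact convex set $\mathcal S_\eta=\mathcal S\cap[\eta,\infty)^K$. Take $\mathbf s\in\mathcal S_\eta$ and $0<\theta<1$, and put $\mathbf s'=(1-\theta)\mathbf s_\eta+\theta\mathbf s$. By concavity of $\psi$ in its second argument,

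$$\phi(\mathbf s_\eta)\ge\psi(\mathbf q(\mathbf s'),\mathbf s')\ge(1-\theta)\phi(\mathbf s_\eta)+\theta\,\psi(\mathbf q(\mathbf s'),\mathbf s).$$

Hence $\psi(\mathbf q(\mathbf s'),\mathbf s)\le\phi(\mathbf s_\eta)$. Letting $\theta\to0$ gives

$$\psi(\mathbf q(\mathbf s_\eta),\mathbf s)\le\sup_{\mathcal S}\phi\qquad\text{for all }\mathbf s\in\mathcal S_\eta.$$

Let $\mathbf q^*\in\mathcal Q(c)$ be a limit point of $\mathbf q(\mathbf s_\eta)$ as $\eta\to0$. Each $\mathbf s\in\mathcal S$ eventually lies in $\mathcal S_\eta$, so $\psi(\mathbf q^*,\mathbf s)\le\sup_{\mathcal S}\phi$. By (14), $\mathcal D(c)\le\sup_{\mathcal S}\phi$. The reverse inequality is immediate from (14). ∎

## Appendix D: Proof of Lemma 4

*Step 1: Rank reduction.* Compressing $\mathbf B$ to the span of the $\mathbf h_k$ preserves each $\mathbf h_k^{\rm H}\mathbf B\mathbf h_k$ and does not increase the trace. So we may assume that its rank $m$ is at most $\rho$.

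In the complex case, we also use the rank reduction argument of [15]. If $m^2>K$, there is a nonzero Hermitian $\mathbf E$, supported on the range of $\mathbf B$, with $\mathbf h_k^{\rm H}\mathbf E\mathbf h_k=0$ for all $k$. Choose its sign so that ${\rm tr}\,\mathbf E\le0$. Then $\mathbf E$ has a negative eigenvalue, so $\mathbf B+t\mathbf E$ is positive semidefinite of smaller rank for some $t>0$. The MSE does not increase. Repeating this gives rank at most $m_0$.

*Step 2: Real $\mathbf B$, or complex $\mathbf B$ of rank at most two.* Use the transceiver of Section IV-A. The rotated gradients remain independent white Gaussian vectors. The data therefore sees a Gaussian vector multiple access channel with noise covariance $\mathbf I+\sum_kq_k\mathbf h_k\mathbf h_k^{\rm H}$ and powers $P_k-q_k$. Its sum capacity is $C(\mathbf P)-C(\mathbf q)$, attainable with a power constraint on each codeword [16].

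With perfect cancellation, the output is

$$\hat{\mathbf g}=\sum_k\sqrt{q_k/v_k}\,\|\mathbf e_k\|\,\mathbf g_k+\sum_aA_a\big((\mathbf b_a^{\rm H}\mathbf Z)^{\rm T}\big). \tag{16}$$

The $\mathbf b_a$ are orthogonal, so the last sum is white with entry variance ${\rm tr}\,\mathbf B$. Since $\|\mathbf e_k\|^2=\mathbf h_k^{\rm H}\mathbf B\mathbf h_k$, the error of (16) is exactly (4).

A decoding error changes $\hat{\mathbf g}$ by a vector of squared norm $O(n)$ and has vanishing probability. It does not affect the limiting MSE. Neither does an incomplete final block.

*Step 3: The complex case with $m_0\ge3$.* Write $\mathbf B=\mathbf W\mathbf W^{\rm H}$ with $\mathbf W\in\mathbb C^{N_r\times m_0}$. In the spirit of stochastic beamforming [10], let $\mathbf U$ be a uniformly random rank-two orthogonal projector on $\mathbb C^{m_0}$. Put

$$\mathbf B'=(m_0-1)\mathbf W\mathbf U\mathbf W^{\rm H},\qquad q_k'=q_k\frac{\mathbf h_k^{\rm H}\mathbf B\mathbf h_k}{\mathbf h_k^{\rm H}\mathbf B'\mathbf h_k},$$

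with $q_k'=q_k$ if $\mathbf h_k^{\rm H}\mathbf B\mathbf h_k=0$.

For a unit vector $\mathbf e$, the variable $\mathbf e^{\rm H}\mathbf U\mathbf e$ has the ${\rm Beta}(2,m_0-2)$ distribution. Its mean is $2/m_0$, and its reciprocal has mean $m_0-1$. Therefore

$$\mathbb E\,\mathbf q'=\mathbf q,\qquad\mathbb E\,{\rm tr}\,\mathbf B'=\gamma\,{\rm tr}\,\mathbf B.$$

By Carathéodory's theorem, a distribution on finitely many projectors has the same $K+1$ means. Divide the slots according to this distribution. In each part, apply Step 2 to $(\mathbf q',\mathbf B')$ with data powers $P_k-q_k$.

The average power of device $k$ is $P_k$. The squared terms in (4) are unchanged, so the average MSE is at most $\gamma\,{\rm MSE}(\mathbf q,\mathbf B)$. The sum rate is

$$\mathbb E\big[C(\mathbf P-\mathbf q+\mathbf q')-C(\mathbf q')\big].$$

For fixed $\mathbf G\succeq0$, the function $\mathbf N\mapsto\log\det(\mathbf G+\mathbf N)-\log\det\mathbf N$ is convex on $\mathbf N\succ0$ [17]. By Jensen's inequality, the sum rate is at least $C(\mathbf P)-C(\mathbf q)$. ∎

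## Appendix E: Proof of Corollary 1

*Part 1.* Choose $s_k=\rho_0v_k/(V\|\mathbf h_k\|^2)$, which defines a point of $\mathcal S$. The convex function (15) lies above its tangent at $\mathbf t=0$, so

$$C(\mathbf q)\ge\kappa\sum_ks_k\|\mathbf h_k\|^2t_k=\kappa\rho_0\sum_k\frac{v_k}Vt_k.$$

For an achievable $(R,D)$, take $\mathbf q$ from Lemma 2. Jensen's inequality gives

$$\frac DV\ge\sum_k\frac{v_k}Ve^{-\ell t_k}\ge\exp\Big(-\ell\sum_k\frac{v_k}Vt_k\Big).$$

Thus $\ell C(\mathbf P)-R\ge\ell C(\mathbf q)\ge\kappa\rho_0\log(V/D)$.

*Part 2.* It suffices to treat $\ell=1$, since the other slots can carry data at rate $C(\mathbf P)$. Put $c=\rho\kappa\log(\gamma V/D)$. For any $\mathbf s\in\mathcal S$, let $\mathbf q=(\gamma V/D-1)\mathbf s$.

We have $\mathbf q\le\mathbf P$ because $s_k\|\mathbf h_k\|^2\le1$. We have $C(\mathbf q)\le c$ because $\sum_ks_k\mathbf h_k\mathbf h_k^{\rm H}$ has rank $\rho$ and norm at most one. Also, $\psi(\mathbf q,\mathbf s)=D/\gamma$. Lemma 3 gives $\mathcal D(c)\le D/\gamma$, and Lemma 4 proves the claim.

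*Part 3.* Let $\mathbf U$ be the orthogonal projector onto the span of the channels. The condition $\rho_0=\rho$ means that $\sum_kv_k\mathbf h_k\mathbf h_k^{\rm H}/\|\mathbf h_k\|^2=(V/\rho)\mathbf U$. Take

$$q_k=\frac{\rho v_k}{\|\mathbf h_k\|^2}\Big(\frac1D-\frac1V\Big),\qquad\mathbf B=\frac D\rho\Big(1-\frac DV\Big)\mathbf U.$$

Then ${\rm MSE}(\mathbf q,\mathbf B)=D^2/V+D(1-D/V)=D$ and $C(\mathbf q)=\rho\kappa\log(V/D)$. Apply Lemma 4 on $n$ slots, send only data on the rest, and combine with part 1. ∎

## Appendix F: Proof of Theorem 2

Put $D=1+V-1/\Delta$ and $\bar C=\kappa\log\big(P^K\det\mathbf H^{\rm H}\mathbf H\big)$. If $\mathbf G\succeq0$ has diagonal entries at most $P$, Hadamard's inequality gives

$$\det(\mathbf I+\mathbf H\mathbf G\mathbf H^{\rm H})=\det(\mathbf H^{\rm H}\mathbf H)\det\big(\mathbf G+(\mathbf H^{\rm H}\mathbf H)^{-1}\big)\le\det(\mathbf H^{\rm H}\mathbf H)\prod_k\big(P+[(\mathbf H^{\rm H}\mathbf H)^{-1}]_{kk}\big).$$

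Hence $h(\mathbf Y)\le N_rh_0+nC_1$ even for correlated inputs, where $C_1=\bar C+O(1/P)$. Also, $\bar C\le C(\mathbf P)\le C_1$.

*Converse.* Fix $\mathbf s\in\mathcal S$ and a code with MSE $\Delta_n$. Repeat Appendix B, conditioning on $(M,\mathbf g_0)$ and with $\mathbf w_k$ in place of $\mathbf g_k$. This gives $0\le\mathbf q\le\mathbf P$ such that

$$h(\mathbf Y|M,\mathbf g_0)\ge N_rh_0+nC(\mathbf q),\qquad\mathbb E\|\hat{\mathbf w}_k\|^2\le\frac n{v_k}\Big(1-\frac{s_k}{s_k+q_k}\Big),$$

where $\hat{\mathbf w}_k=\mathbb E[\mathbf w_k|\mathbf r_k,M,\mathbf g_0]$. Since $I(\mathbf g_0;\mathbf Y|M)\ge\kappa n\log(1/\Delta_n)$,

$$\frac1nI(M;\mathbf Y)\le C_1-\kappa\log\frac1{\Delta_n}-C(\mathbf q). \tag{17}$$

We next prove a form of the precision bound known from the Gaussian CEO problem [18]. Write $\mathbf r=(\mathbf r_k)_k$ and put

$$\boldsymbol\epsilon=\mathbf g_0-\mathbb E[\mathbf g_0|\mathbf r,M],\qquad\boldsymbol\tau=\mathbf g_0-\sum_kv_k\hat{\mathbf w}_k.$$

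Then $\mathbb E\|\boldsymbol\epsilon\|^2\le n\Delta_n$. Given $(M,\mathbf g_0)$, the $\hat{\mathbf w}_k$ are independent and centered. Thus $\mathbb E\|\boldsymbol\tau\|^2\le n\big(1+V-\psi(\mathbf q,\mathbf s)\big)$.

The Gaussian vector $\mathbf g_0-\sum_kv_k\mathbf w_k$ is uncorrelated with $\mathbf g_1,\ldots,\mathbf g_K$. It is therefore independent of $(\mathbf r,M)$. Its conditional mean given $(\mathbf r,M,\mathbf g_0)$ is $\boldsymbol\tau$, so

$$\mathbb E[\boldsymbol\epsilon^{\rm H}\boldsymbol\tau]=\mathbb E\Big[\boldsymbol\epsilon^{\rm H}\Big(\mathbf g_0-\sum_kv_k\mathbf w_k\Big)\Big]=\mathbb E\|\mathbf g_0\|^2=n.$$

The Cauchy–Schwarz inequality yields $\psi(\mathbf q,\mathbf s)\le1+V-1/\Delta_n$.

Let $R$ be achievable and put $c=C_1-\kappa\log(1/\Delta)-R$. Apply Fano's inequality to (17) and pass to a convergent subsequence. For every $\mathbf s$, we obtain $\mathbf q\in\mathcal Q(c)$ with $\psi(\mathbf q,\mathbf s)\le D$. Lemma 3 gives $\mathcal D(c)\le D$, and hence $\Pi_\infty(D)\le c$. This is the required upper bound on $R$.

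*Achievability.* Let $(\mathbf q,\mathbf B)$ attain $\Pi_\infty(D)$, with the rank reduced as in Appendix D. Use the transceiver of Section IV-A with gradient signals $\sqrt{q_kv_k}\,O_k\mathbf g_k$. Their powers $q_k(1+v_k)$ do not depend on $P$.

Put $c_k=\sqrt{q_kv_k}\,\|\mathbf e_k\|$ and $\bar c=\sum_kc_k$. The combiner output is $\bar c\,\mathbf g_0$ plus independent white noise of variance

$$\nu=\sum_k\frac{c_k^2}{v_k}+{\rm tr}\,\mathbf B={\rm MSE}(\mathbf q,\mathbf B)-V+2\bar c.$$

Here $\nu>0$, since $D<V$ forces $\mathbf B\ne0$. We have $\bar c^2/\nu\ge2\bar c-\nu\ge V-D$. The minimum MSE of $\mathbf g_0$ given $\mathbf Y'$ is therefore at most $1/(1+V-D)=\Delta$. Keeping the $O_k$ fixed, scale $\mathbf q$ down until this MSE equals $\Delta$. This does not increase $C(\mathbf q)$.

Given $\mathbf g_0$, the columns of $\mathbf Y'$ are independent with covariance $\boldsymbol\Sigma=\mathbf I+\sum_kq_k\mathbf h_k\mathbf h_k^{\rm H}$. In each block, a row of $\boldsymbol\Sigma^{-1/2}\mathbf Y'$ is an $\mathbb F$-linear combination of the $O_k\mathbf g_0$ plus standard noise. Every such combination of the $O_k$ is a multiple of an isometry. Hence the posterior covariance of $\mathbf g_0$ is $\Delta\mathbf I$, and

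$$h(\mathbf Y')=I(\mathbf g_0;\mathbf Y')+h(\mathbf Y'|\mathbf g_0)=N_rh_0+n\big[\kappa\log(1/\Delta)+C(\mathbf q)\big].$$

The data sees the additive Gaussian noise $\mathbf Y'$, which is independent across blocks. White Gaussian data inputs with the remaining powers $P-O(1)$ give $h(\mathbf Y)\ge N_rh_0+n[\bar C-O(1/P)]$. The achievable sum rate $[h(\mathbf Y)-h(\mathbf Y')]/n$ thus meets the converse up to $O(1/P)$.

After cancellation, the BS applies the linear minimum MSE estimator in each block. Decoding errors are negligible as in Appendix D. ∎

## Appendix G: Proof of Theorem 3

Measure the distance between lines in $\mathbb F^2$ by the sine of their angle. A ball of radius $\theta\le1$ has uniform measure of order $\theta^{2\kappa}$. Take a maximal $\eta$-separated set of lines. For each line, include two devices whose unit channel vectors are respectively on it and orthogonal to it.

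By packing and covering, $K$ is of order $\eta^{-2\kappa}$. Moreover, every ball of radius $\theta\in[2\eta,1]$ contains at least $c_0K\theta^{2\kappa}$ channel directions, for an absolute $c_0>0$. Since $\sum_k\mathbf h_k\mathbf h_k^{\rm H}=(K/2)\mathbf I$, part 3 of Corollary 1 gives $\Pi(D)=2\kappa\log(K/D)$.

Consider a single-beam transceiver and put $q_k=|a_k|^2$. Given $M$, its channel output is Gaussian, so its sum rate is at most $C(\mathbf P)-C(\mathbf q)$. Its MSE constraint is

$$\sum_k|1-a_k\mathbf b^{\rm H}\mathbf h_k|^2+\|\mathbf b\|^2\le D\le1/4.$$

Put $\omega_k=|\mathbf b^{\rm H}\mathbf h_k|/\|\mathbf b\|$. The constraint implies $q_k\omega_k^2\ge1/(4D)$ for all $k$.

In an orthonormal basis beginning with $\mathbf b/\|\mathbf b\|$, we have $\mathbf h_k=\omega_k(1,z_k)^{\rm T}$ up to a phase, where $|z_k|^2=\omega_k^{-2}-1$. Therefore

$$\det\sum_kq_k\mathbf h_k\mathbf h_k^{\rm H}\ge\frac1{16D^2}\sum_{j<k}|z_j-z_k|^2.$$

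At least one device in each orthogonal pair has $|z_j|\le1$. Pairing these devices with those that have $|z_k|\ge2$ gives

$$\sum_{j<k}|z_j-z_k|^2\ge\frac K8\sum_{k:|z_k|\ge2}|z_k|^2\ge\frac K8\Big(\sum_k\omega_k^{-2}-5K\Big).$$

Finally, $\omega_k$ is the distance from the line of $\mathbf h_k$ to the line orthogonal to $\mathbf b$. Hence

$$\sum_k\omega_k^{-2}\ge\int_{2\eta}^12\theta^{-3}\,\#\{k:\omega_k\le\theta\}\,d\theta\ge2c_0K\int_{2\eta}^1\theta^{2\kappa-3}d\theta.$$

The last expression is of order $K^2$ in the real case and $K\log K$ in the complex case. Substituting in (2), we find that $C(\mathbf q)-2\kappa\log(K/D)$ is at least $\frac12\log K-O(1)$ and $\log\log K-O(1)$, respectively. ∎

## References

[1] J. Zheng, W. Ni, H. Tian, D. Gündüz, T. Q. S. Quek, and Z. Han, "Semi-federated learning: Convergence analysis and optimization of a hybrid learning framework," arXiv:2310.02559, 2023.

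[2] Q. Qi, X. Chen, C. Zhong, and Z. Zhang, "Integrated sensing, computation and communication in B5G cellular Internet of Things," *IEEE Trans. Wireless Commun.*, 2021.

[3] W. Ni, Y. Liu, Z. Yang, H. Tian, and X. Shen, "Integrating over-the-air federated learning and non-orthogonal multiple access: What role can RIS play?" *IEEE Trans. Wireless Commun.*, 2022.

[4] S. Shrestha, K. R. R. Ranasinghe, G. T. F. de Abreu, and E. Erkip, "Learning to compute on dirty paper," arXiv:2606.23252, 2026.

[5] S. Bross, A. Lapidoth, and S. Tinguely, "Superimposed coded and uncoded transmissions of a Gaussian source over the Gaussian channel," in *Proc. IEEE ISIT*, 2006.

[6] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[7] M. Frey, I. Bjelaković, M. C. Gastpar, and J. Zhu, "Simultaneous computation and communication over MAC," arXiv:2401.16751, 2024.

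[8] S. M. Alamouti, "A simple transmit diversity technique for wireless communications," *IEEE J. Sel. Areas Commun.*, 1998.

[9] V. Tarokh, H. Jafarkhani, and A. R. Calderbank, "Space-time block codes from orthogonal designs," *IEEE Trans. Inf. Theory*, 1999.

[10] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, 2013.

[11] K. L. Law, X. Wen, M. T. Vu, and M. Pesavento, "General rank multiuser downlink beamforming with shaping constraints using real-valued OSTBC," *IEEE Trans. Signal Process.*, 2015.

[12] J. Joung and J. Fan, "Over-the-air computation strategy using space–time line code for data collection by multiple unmanned aerial vehicles," *IEEE Access*, 2021.

[13] R. Zamir and M. Feder, "A generalization of the entropy power inequality with applications," *IEEE Trans. Inf. Theory*, 1993.

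[14] O. Rioul and R. Zamir, "Equality in the matrix entropy-power inequality and blind separation of real and complex sources," in *Proc. IEEE ISIT*, 2019.

[15] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, 2010.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011, ch. 9.

[17] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, 2001.

[18] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.
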